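# Optimally Stable Diffusions on Riemannian Manifolds via Multiscale Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Langevin diffusion $X$ on a $d$-dimensional Riemannian manifold $M$ is built from a Brownian motion $B$ in $\mathbb R^d$ by choosing an orthonormal frame at each time. All adapted choices give the same law, but they give different maps $B\mapsto X$. We determine how stable this map can be when $B$ is perturbed by $\varepsilon$ in the uniform norm. On every compact $M$, we construct frames for which $X$ is a locally Lipschitz function of the Hölder path $B$ alone, without Lévy area, and moves by $O(\varepsilon\sqrt{\log(1/\varepsilon)})$. With the classical parallel frames, it can move by $\sqrt\varepsilon$ already on the sphere. We also prove a matching lower bound for every adapted choice of frames, provided the curvature is nonzero somewhere. In particular, a construction that is Lipschitz in the uniform norm exists if and only if $M$ is flat.

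## 1 Introduction

Langevin sampling on a Riemannian manifold $(M,g)$ is based on the geometric SDE
$$dX_t=\beta(X_t)\,dt+dB^g_t,\tag{1.1}$$
whose generator is $\mathcal L=\frac12\Delta+\beta$. Equation (1.1) specifies only a law. To realize it from a Euclidean Brownian motion $B$, one selects adapted orthonormal frames $U_t:\mathbb R^d\to T_{X_t}M$ and requires
$$f(X_t)=f(x_0)+\int_0^t df(U_s\,dB_s)+\int_0^t\mathcal Lf(X_s)\,ds\qquad\text{for all } f\in C^\infty(M).\tag{1.2}$$

The Eells–Elworthy–Malliavin construction transports the frame along $X$ (Hsu, 2002). In their analysis of Langevin MCMC, Cheng, Zhang and Sra (2022, Section 4) make a different choice. They build $X$ as a limit of geodesic walks at dyadic stepsizes, with each walk inheriting frames from the next coarser one. Their frames are thus transported across scales.

This freedom suggests a question: *over all adapted choices of frames, how continuously can $X$ depend on $B$?* We show that the best modulus of continuity in the uniform norm has order
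$$\varepsilon\quad\text{if $M$ is flat},\qquad\qquad \varepsilon\sqrt{\log(1/\varepsilon)}\quad\text{otherwise}.$$

### Motivation for studying the map $B\mapsto X$

In Euclidean space, Grönwall's inequality shows that a Langevin diffusion is Lipschitz in its noise. Any uniform approximation of the noise, however it is coupled, therefore gives an equally good approximation of the diffusion. Doss (1977) and Sussmann (1978) extended this continuity to equations with commuting noise fields.

Without commutation, the solution of a fixed SDE also depends on Lévy area, which is not a continuous function of the path (Lyons, 1991). Rough path theory responds by making the area part of the input (Lyons, 1998). In sampling, however, only the law is prescribed, so one can instead try to change the map.

## 2 Overview of Main Contributions

**The first contribution** is a construction of (1.1) that is defined on every $\alpha$-Hölder path, for $1/3<\alpha<1/2$, and is locally Lipschitz there (Theorem 1). It combines two earlier ideas.

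The first idea is that Lévy area rotates the frame without moving its base point, to leading order. Cruzeiro, Malliavin and Thalmaier (2004) used this to design an area-free numerical scheme; see also Curry (2023) and the related couplings of Flint and Lyons (2015). Those works, like the recent strong convergence results of Zhan and Sugiyama (2026), compare a discretization with a diffusion. Our question concerns the regularity of the exact map.

The second idea is that every Hölder path has an artificial area (Lyons and Victoir, 2007), which can be chosen continuously (Broux and Zambotti, 2022). Nualart and Tindel (2011) constructed adapted areas for fractional Brownian motion. We use an explicit non-anticipating area, modeled on the transport across scales of Cheng et al.

**The second contribution** is the upper bound $\varepsilon\sqrt{\log(1/\varepsilon)}$ in the uniform norm (Theorem 2). This recovers the Doss–Sussmann estimate, up to a square root of a logarithm and an integrable random constant, for every smooth elliptic generator on a compact manifold. It does not follow from Theorem 1, from which interpolation gives only exponents below $1/3$.

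**The third contribution** is the matching lower bound (Theorem 3). Classical lower bounds, such as that of Clark and Cameron (1980), fix the equation. Ours ranges over all predictable frames, which may be discontinuous, depend on the whole past, and depend on $\varepsilon$. This is the class of bicausal transport maps from Wiener measure, described in Euclidean coordinates by Cont and Lim (2024). To our knowledge, neither bound was previously known on any curved manifold.

## 3 Preliminaries: Key Assumptions and Notation

**Assumption 1.** The manifold $M$ is smooth, compact, connected and without boundary. The vector field $\beta$ is smooth.

We fix $x_0\in M$ and work on $[0,1]$. Other horizons follow by rescaling $g$ and $\beta$. We also fix a smooth 1-Lipschitz embedding $\iota:M\to\mathbb R^{d'}$. Constants $c,C>0$ may depend on these data and on parameters declared fixed below.

Driving paths start at $0$ and are extended constantly outside $[0,1]$. We write $w_{s,t}=w_t-w_s$, $[w]_\alpha$ for the norm of the Hölder space $C^\alpha$, and $d_\infty$ for the uniform distance between paths in $M$. Norms in time are denoted $\|\cdot\|_p$, and norms of random variables $\|\cdot\|_{L^p}$. The process $B$ is a standard Brownian motion in $\mathbb R^d$, with augmented filtration $\mathcal F_t$.

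**Definition 1.** A *construction* is a Borel map $\Psi$, defined almost everywhere on Wiener space, such that $X=\Psi(B)$ is continuous, adapted, and satisfies (1.2) for some predictable orthonormal frames $U_t$.

By martingale representation, it is equivalent to require that $X$ solve the martingale problem for $\mathcal L$ in the filtration $\mathcal F_t$. The classical and dyadic constructions of Section 1 are both of this kind.

**Definition 2.** The *modulus* of a construction is
$$\omega_\Psi(\varepsilon)=\sup\Big\{\big\|d_\infty(\Psi(B),\Psi(B'))\big\|_{L^2}:\ \big\|\,\|B-B'\|_\infty\big\|_{L^4}\le\varepsilon\Big\},$$
where the supremum is over all couplings of two standard Brownian motions.

Let $\pi:\mathcal O\to M$ be the orthonormal frame bundle. Let $H_1,\dots,H_d$ be its canonical horizontal fields, and $H_0$ the horizontal lift of $\beta$. We use two standard facts (Hsu, 2002). First,
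$$H_iH_j(f\circ\pi)(u)=\operatorname{Hess}f(ue_i,ue_j).\tag{3.1}$$
Second, the fields $V_{ij}=\frac12[H_i,H_j]$ are vertical, and $\sum_{i,j}|V_{ij}(u)|$ is comparable to the norm $|R|(\pi u)$ of the curvature tensor.

Repeated coordinate indices are summed from $1$ to $d$, and $a\wedge b=\frac12(a\otimes b-b\otimes a)$.

### 3.1 An illustrative example: Brownian motion on the sphere

Take $M=S^2$, $\beta=0$ and $x_0=e_3$. Put $\mathsf E_j=e_je_3^{\top}-e_3e_j^{\top}$ for $j=1,2$. The classical construction is $X_t=u_te_3$, where $du=u\,\mathsf E_j\circ dB^j$ and $u_0=I$.

**Proposition 1.** *This construction has $\omega_\Psi(\varepsilon)\ge c\sqrt\varepsilon$ for all small $\varepsilon$.*

The proof is in Appendix B.4. For a Lipschitz input $w$, our construction instead solves
$$\dot u=u\big(\mathsf E_1\dot w^1+\mathsf E_2\dot w^2+p^{12}[\mathsf E_1,\mathsf E_2]\big),$$
where $p^{12}$ is an explicit quadratic function of the recent past of $w$. The sphere still rolls without slipping, but it also twists about the point of contact. This twist improves the modulus to $\varepsilon\sqrt{\log(1/\varepsilon)}$.

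## 4 Constructing the Diffusion without Lévy Area

Fix $\alpha\in(1/3,1/2)$. The construction has a parameter $\ell\in(0,1]$, its largest smoothing scale. Constants that depend on $\ell$ are written $C_\ell$.

**Theorem 1 (A pathwise construction).** *Under Assumption 1, the map $\Psi_\ell$ defined below is a construction. It is defined on all of $C^\alpha$, and $\Psi_\ell(w)_t$ depends only on $w|_{[0,t]}$. The map $w\mapsto\iota\circ\Psi_\ell(w)$ is Lipschitz, in $\alpha$-Hölder norms, on bounded subsets of $C^\alpha$.*

### Details of the Construction

A *rough path* is a pair $(w,A)$, with $A_{s,t}$ skew, such that $w\in C^\alpha$, $|A_{s,t}|\le C|t-s|^{2\alpha}$ and
$$A_{s,t}=A_{s,\tau}+A_{\tau,t}+w_{s,\tau}\wedge w_{\tau,t}.$$
A continuous additive function $\varpi(s,t)\ge t-s$ *controls* it if $|w_{s,t}|\le\varpi(s,t)^\alpha$ and $|A_{s,t}|\le\varpi(s,t)^{2\alpha}$ whenever $\varpi(s,t)\le1$.

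We use the following standard results for $du=H_0\,dt+H_i\,d(w,A)^i$ on the compact manifold $\mathcal O$ (Davie, 2008; Friz and Victoir, 2010, Chapters 10–12).

* **(R1)** The solution is non-anticipating. It is the unique path with the given initial point such that, for smooth $\phi$ and $\varpi(s,t)\le1$,
$$\phi(u_t)-\phi(u_s)=H_0\phi(u_s)(t-s)+H_i\phi(u_s)w^i_{s,t}+H_iH_j\phi(u_s)\big(\tfrac12w^i_{s,t}w^j_{s,t}+A^{ij}_{s,t}\big)+O(\varpi(s,t)^{3\alpha}).$$
* **(R2)** The solution, in $\alpha$-Hölder norm, is Lipschitz on bounded sets with respect to the $\alpha$- and $2\alpha$-Hölder norms of $w$ and $A$.
* **(R3)** If $\varpi(s,t)\le1$, the differential $J_{t,s}$ of the flow has norm at most $C$. For each smooth field $W$,
$$J_{t,s}^{-1}W(u_t)=W(u_s)+[H_i,W](u_s)w^i_{s,t}+O(\varpi(s,t)^{2\alpha}).$$

The constants in (R1) and (R3) do not depend on the rough path or its control.

Fix a probability density $\kappa\in C_c^\infty((0,1))$, and smooth $w$ using only its past:
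$$w^\lambda_t=\int\kappa(y)\,w_{t-\lambda y}\,dy.$$
Let $\Gamma^\eta_{s,t}$ be the curve that goes from $w_s$ to $w_s^\eta$ by increasing $\lambda$, follows $w^\eta$ until time $t$, and then reaches $w_t$ by decreasing $\lambda$. Define
$$A^\eta_{s,t}=\int_{\Gamma^\eta_{s,t}}(z-w_s)\wedge dz,\qquad A=A^\ell,\qquad p^\lambda_t=2\,\partial_\lambda w^\lambda_t\wedge\partial_tw^\lambda_t.$$
Green's formula on $[s,t]\times[\eta,\ell]$ gives
$$A_{s,t}=A^\eta_{s,t}+\int_s^t\!\!\int_\eta^\ell p^\lambda_\tau\,d\lambda\,d\tau.\tag{4.1}$$

**Lemma 1.** *For $w\in C^\alpha$, the pair $(w,A)$ is a rough path, and $|A_{s,t}|\le C_\ell[w]_\alpha^2|t-s|^{2\alpha}$.*

*Proof.* Concatenating $\Gamma^\ell_{s,\tau}$ and $\Gamma^\ell_{\tau,t}$ gives $\Gamma^\ell_{s,t}$ together with one retraced arc. This proves the algebraic identity.

Both first derivatives of $w^\lambda_t$ integrate $w$ against kernels of mean zero, so they are bounded by $C[w]_\alpha\lambda^{\alpha-1}$. Take $\eta=\ell(t-s)$ in (4.1). The curve $\Gamma^\eta_{s,t}$ has length at most $C_\ell[w]_\alpha(t-s)^\alpha$. The double integral is at most $C[w]^2_\alpha(t-s)\eta^{2\alpha-1}$. ∎

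Fix a frame $u_0$ at $x_0$, solve the equation driven by $(w,A)$, and set $\Psi_\ell(w)=\pi(u)$. For Lipschitz $w$, letting $\eta\to0$ in (4.1) and using (R1) shows that $u$ solves
$$\dot u=H_0+H_i\,\dot w^i+V_{ij}\,p^{ij},\qquad p_t=\int_0^\ell p_t^\lambda\,d\lambda.\tag{4.2}$$

### Proof of Theorem 1

The area $A_{s,t}$ depends only on $w|_{[0,t]}$. By Lemma 1, $w\mapsto A$ is a bounded quadratic map, so it is Lipschitz on bounded sets. The pathwise claims now follow from (R1) and (R2).

Apply (R1) with $w=B$ and $\phi=f\circ\pi$. The area term vanishes because (3.1) is symmetric. Hence, almost surely,
$$f(X_t)-f(X_s)=\beta f(X_s)(t-s)+df(u_sB_{s,t})+\tfrac12\operatorname{Hess}f(u_sB_{s,t},u_sB_{s,t})+O(|t-s|^{3\alpha}).$$
Sum over partitions with vanishing mesh. Since $u$ is continuous and adapted, and $3\alpha>1$, the limit in probability is (1.2) with $U=u$. ∎

## 5 Stability in the Uniform Norm

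Let $\varphi(\varepsilon)=\varepsilon\sqrt{\log(e+1/\varepsilon)}$.

**Theorem 2 (Almost Lipschitz stability).** *Let Assumption 1 hold, and let $1\le a<\infty$. For all sufficiently small $\ell$, there is a function $K:C^\alpha\to[0,\infty]$, with $K(B)\in L^a$, such that for all $w\ne w'$,*
$$d_\infty\big(\Psi_\ell(w),\Psi_\ell(w')\big)\le\big(K(w)+K(w')\big)\,\varphi\big(\|w-w'\|_\infty\big).\tag{5.1}$$
*In particular, $\omega_{\Psi_\ell}(\varepsilon)\le C_\ell\,\varphi(\varepsilon)$ for small $\ell$.*

The proof is in Appendix A.

### Discussion of Theorem 2

The factor $K$ depends on each path separately. No joint regularity is required of the pair, and the perturbation may anticipate the future. We do not claim that $\Psi_\ell$ extends continuously to all continuous paths.

### Proof Sketch of Theorem 2

Differentiate (4.2) in a direction $k$ and integrate by parts. The dangerous term $k\wedge\dot w$ cancels against the variation of the twist $p$. What remains pairs $k$ with a sum of quadratic expressions in $w$, one for each scale.

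For Brownian input, these expressions are centered and nearly orthogonal. About $\log(1/\varepsilon)$ scales matter, so their sum has size $\sqrt{\log(1/\varepsilon)}$.

## 6 A Matching Lower Bound on Curved Manifolds

**Theorem 3 (Curvature forces the logarithm).** *Let Assumption 1 hold, and suppose that $M$ is not flat. There are $c,\varepsilon_0>0$, depending only on $(M,g,\beta,x_0)$, such that every construction satisfies*
$$\omega_\Psi(\varepsilon)\ge c\,\varepsilon\sqrt{\log(1/\varepsilon)}\qquad(0<\varepsilon\le\varepsilon_0).$$

**Corollary 1.** *As $\varepsilon\to0$, $\inf_\Psi\omega_\Psi(\varepsilon)$ has order $\varepsilon$ if $M$ is flat, and order $\varepsilon\sqrt{\log(1/\varepsilon)}$ otherwise. A construction that is Lipschitz in the uniform norm exists exactly when $M$ is flat.*

The proofs are in Appendix B.

### Discussion of Theorem 3

The proof uses only the endpoint $X_1$, so the logarithm is not caused by taking a supremum in time. It does use that the noise has exactly $d$ coordinates, and we leave higher-dimensional noise open. The lower bound covers the dyadic map of Cheng et al., but we do not determine whether that particular map attains it.

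### Proof Sketch of Theorem 3

Perturb $B$ by a small tent. Once the tent has ended, the variation of the predicted endpoint is a martingale, driven mainly by the infinitesimal rotation of the frame. A nonzero skew matrix has two equal leading singular values, so this martingale cannot move only radially. Its expected length therefore controls the rotations accumulated over time.

Curvature forces such rotations at every scale. Otherwise, the frames would form an approximate integral manifold of the horizontal distribution. Contributions from $n$ scales add to order $\sqrt n$, and there are order $\log(1/\varepsilon)$ usable scales.

## A The Upper Bound

Section A.1 bounds the differential of the flow. Section A.2 reduces the derivative of $\Psi_\ell$ to a quadratic form, which Section A.3 estimates. Section A.4 proves Theorem 2.

### A.1 An Integrable Bound on the Flow

Following Cass, Litterer and Lyons (2013), we separate a typical path from its Cameron–Martin part. Fix $K_0$ with $\mathbb P([B]_\alpha\le K_0/3)\ge1/2$, and set
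$$\rho(w)=1+\inf\{\|\dot{\mathsf h}\|_2:[w-\mathsf h]_\alpha\le K_0/3\}.$$
The Gaussian isoperimetric inequality (Borell, 1975) gives
$$\mathbb P(\rho(B)>1+x)\le e^{-x^2/2}.\tag{A.1}$$

Let $\mathcal B_\rho$ be the convex set of paths $\mathsf g+\mathsf h$ with $[\mathsf g]_\alpha\le K_0$ and $\|\dot{\mathsf h}\|_2\le\rho$. Let $P_n$ denote linear interpolation at mesh $2^{-n}$. It contracts the Cameron–Martin norm and has norm at most $3$ on $C^\alpha$. Thus $P_nw\in\mathcal B_{\rho(w)}$.

Below, $\mathcal K$ denotes a quantity of the form $C_\ell e^{C\ell\rho^2}$, **with $C$ independent of $\ell$**. It can absorb powers of $1+\rho$.

Given a driving path $v$, a terminal time $t$, and a smooth field $W$ on $\mathcal O$, put
$$\overline W(s)=d\pi\,J_{t,s}W(u_s)\in T_{X_t}M.$$

**Lemma 2.** *For $v\in\mathcal B_\rho$ and $\tau\le s\le t$, with constants depending on $W$,*
$$|\overline W(s)|\le\mathcal K,\qquad \big|\overline W(s)-\overline W(\tau)-\overline{[H_l,W]}(\tau)\,v^l_{\tau,s}\big|\le\mathcal K|s-\tau|^{2\alpha}.$$

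*Proof.* Write $v=\mathsf g+\mathsf h$, and let $\mathfrak m$ be the Hardy–Littlewood maximal function of $|\dot{\mathsf h}|$. Then $\|\mathfrak m\|_2\le C\rho$, and both first derivatives of $\mathsf h^\lambda_s$ are bounded by $C\mathfrak m(s)$.

Expand the quadratic map $A(\mathsf g+\mathsf h)$, and use Lemma 1 for $A(\mathsf g)$. In the remaining terms, use (4.1), integrate by parts so that the differential falls on $\mathsf h$, and let $\eta\to0$. This gives
$$|A_{\tau,s}|\le C_\ell(s-\tau)^{2\alpha}+C\int_\tau^s\mathfrak m+\Big(\int_\tau^s\mathfrak m\Big)^2+C\ell\int_\tau^s\mathfrak m^2.$$
Since $\mathfrak m\le\ell^{-1}+\ell\mathfrak m^2$, the rough path is controlled by
$$\varpi(\tau,s)=\int_\tau^s(C_\ell+C\ell\mathfrak m^2).$$
Divide $[0,1]$ into at most $C_\ell+C\ell\rho^2$ intervals on which $\varpi\le1$. Multiplying the bounds in (R3) gives $|J_{t,s}|\le\mathcal K$, which proves the first claim.

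We also have $[v]_\alpha\le K_0+\rho$, so $C_\ell(1+\rho)^{1/\alpha}(s-\tau)$ is another control. When it is at most $1$, the second claim follows by applying $d\pi\,J_{t,\tau}$ to the expansion in (R3). Otherwise it follows from the first claim. ∎

### A.2 The Derivative of the Construction

Write $\kappa_\lambda(s)=\lambda^{-1}\kappa(s/\lambda)$. For a path $v$, define
$$q^\lambda_\tau=\int\kappa_\lambda(s-\tau)\,\partial_\lambda v^\lambda_s\otimes dv_s,\qquad Q^\lambda(v)=(p^\lambda,q^\lambda).$$
For continuous $v$, this integral is defined by parts. For Lipschitz $v$, put $Q(v)=\int_0^\ell Q^\lambda(v)\,d\lambda$.

**Lemma 3.** *If $v\in\mathcal B_\rho$ and $k$ are Lipschitz, then*
$$|D_k\Psi_\ell(v)_t|\le|k_t|+\mathcal K\,\|k\|_2\big(1+\|Q(v)\|_2\big).$$

*Proof.* **Step 1: The cancellation.** Variation of constants in (4.2) gives
$$D_k\Psi_\ell(v)_t=\int_0^t\big(\overline H_j\dot k^j+\overline V_{ij}D_kp^{ij}\big)\,ds.\tag{A.2}$$
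Moreover,
$$\frac d{ds}\overline W=\overline{[H_0,W]}+\overline{[H_i,W]}\,\dot v^i+\overline{[V_{il},W]}\,p^{il}.$$
Direct differentiation gives
$$D_kp^\lambda=2\partial_\lambda(k^\lambda\wedge\partial_sv^\lambda)-2\partial_s(k^\lambda\wedge\partial_\lambda v^\lambda).$$
Integrate over $\lambda\in[\eta,\ell]$ and let $\eta\to0$. In the sense of distributions,
$$D_kp=2k^\ell\wedge\dot v^\ell-2k\wedge\dot v-\dot\Lambda,\qquad \Lambda_s=2\int_0^\ell k^\lambda_s\wedge\partial_\lambda v^\lambda_s\,d\lambda.$$
In particular, $\Lambda$ is Lipschitz.

Integrate the $\dot k$ and $\dot\Lambda$ terms of (A.2) by parts. The first produces $-2\overline V_{ij}\dot v^ik^j$, which cancels the contribution of $-2k\wedge\dot v$. Also $\Lambda_0=0$, and $\overline V_{ij}(t)=0$ by verticality. Hence
$$\begin{aligned}D_k\Psi_\ell(v)_t={}&u_tk_t-\int_0^tk^j\big(\overline{[H_0,H_j]}+\overline{[V_{il},H_j]}\,p^{il}\big)\,ds\\&+2\int_0^t\overline V_{ij}(k^\ell\wedge\dot v^\ell)^{ij}\,ds+\int_0^t\Lambda^{ij}\,d\overline V_{ij}.\end{aligned}$$
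Lemma 2 gives the required bound for every term except the last.

**Step 2: The last term.** Put $\psi(s)=\kappa_\lambda(s-\tau)\partial_\lambda v^\lambda_s$. By Fubini's theorem, the last term equals
$$2\int_0^tk^i_\tau\int_0^\ell\Big(\int_\tau^t\psi^j(s)\,d\overline V_{ij}(s)\Big)\,d\lambda\,d\tau.$$
The function $\psi$ is supported in $[\tau,\tau+\lambda]$. Its supremum and total variation are at most $C[v]_\alpha\lambda^{\alpha-2}$.

Replace $d\overline V_{ij}(s)$ by $\overline{[H_l,V_{ij}]}(\tau)\,dv^l_s$. By Lemma 2 and integration by parts, the inner integral changes by at most $\mathcal K\lambda^{3\alpha-2}$. This is integrable because $\alpha>1/3$.

Next, extend the inner integral beyond $t$. The change is at most $\mathcal K\lambda^{2\alpha-2}\mathbf 1_{\{\lambda>t-\tau\}}$. Its $\lambda$-integral is at most $\mathcal K(t-\tau)^{2\alpha-1}$, which is square integrable in $\tau$.

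What remains pairs $k_\tau$ with $\int_0^\ell q^\lambda_\tau\,d\lambda$, with coefficients bounded by $\mathcal K$. Cauchy–Schwarz finishes the proof. ∎

### A.3 Summing over Scales

In Sections A.3 and A.4, $\|\cdot\|_4$ is taken on $[-1,2]$ and $\|\cdot\|_2$ on $[0,1]$. Define
$$K_1(w)=\sup_{n\ge0}2^{-n/2}\Big\|\frac d{dt}P_nw\Big\|_4,\qquad K_2(w)=\sup_{n\ge1}\frac{2^{n/2}}{\sqrt n}\|P_{n+1}w-P_nw\|_\infty,$$
$$K_3(w)=\sup_{n\ge1}\frac1{\sqrt n}\Big\|\int_{2^{-n}\le\lambda\le\ell}Q^\lambda(w)\,d\lambda\Big\|_2.$$
Since $P_{n+1}w-P_nw$ vanishes on the grid of mesh $2^{-n}$, bounding it by its derivative and summing gives
$$\|P_{n+1}w-P_nw\|_4+\|w-P_nw\|_4\le CK_1(w)2^{-n/2}.\tag{A.3}$$

**Lemma 4.** *(a) Let $n\ge1$ and $b\ge K_1(w)$. If a Lipschitz path $v$ satisfies $\|v-w\|_4\le b2^{-n/2}$ and $\|\dot v\|_4\le b2^{n/2}$, then*
$$\|Q(v)\|_2\le K_3(w)\sqrt n+Cb^2.$$
*(b) The variables $K_1(B),K_2(B),K_3(B)$ have finite moments of every order.*

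*Proof.* Put $\kappa_*(y)=y\kappa(y)$. Both components of $Q^\lambda$ come from bilinear expressions
$$\lambda^{-2}\iint m\Big(\frac{s-\tau}\lambda,\frac{s'-\tau}\lambda\Big)\,dv_s\otimes dv'_{s'},\qquad m\in C_c^\infty((-1,1)^2).\tag{A.4}$$
For $p^\lambda$, take $m(y,y')=-2\kappa_*(-y)\kappa(-y')$ and antisymmetrize the tensor. For $q^\lambda$, take $m(y,y')=-\kappa_*(y'-y)\kappa(y')$.

Define
$$a_\lambda(v)=\inf_{v=v_0+v_1}\big(\lambda^{-1}\|v_0\|_4+\|\dot v_1\|_4\big).$$
Integrate the $v_0$ and $v_0'$ terms by parts. The inequalities of Minkowski and Hölder then bound the $L^2(d\tau)$ norm of (A.4) by $Ca_\lambda(v)a_\lambda(v')$. By (A.3), we have $a_\lambda(w)\le CK_1(w)\lambda^{-1/2}$.

(a) For $\lambda<2^{-n}$, we have $\|Q^\lambda(v)\|_2\le Cb^22^n$. For larger $\lambda$,
$$\|Q^\lambda(v)-Q^\lambda(w)\|_2\le Cb^2\big(2^{-n/2}\lambda^{-3/2}+2^{-n}\lambda^{-2}\big).$$
Each bound integrates to at most $Cb^2$ on its range.

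(b) The fourth power of the $n$-th term in $K_1(B)$ is an average of $2^n$ independent copies of $|\mathcal N(0,I)|^4$. Its centered $L^a$ norm is $O(2^{-n/2})$, which is summable. For $K_2$, apply a union bound to the Gaussian midpoint displacements.

For $K_3$, split the integral at $\mu_n=2^{-\sqrt n}$. The part above $\mu_n$ has norm at most $CK_1^2\sqrt n$. Call the other part $\xi_n(\tau)$.

The variables $Q^\lambda(B)_\tau$ are centered. For $p^\lambda$ this follows from antisymmetry, and for $q^\lambda$ from the vanishing of $m$ on the diagonal. They therefore lie in the second Wiener chaos. By (A.4), their covariances at scales $\lambda,\lambda'$ are $O(\max(\lambda,\lambda')^{-2})$.

It follows that $\mathbb E|\xi_n(\tau)|^2\le Cn$. Hypercontractivity gives $\mathbb E|\xi_n(\tau)|^4\le Cn^2$. Values of $\xi_n$ at distance greater than $2\mu_n$ are independent. Thus $n^{-1}\|\xi_n\|_2^2$ has bounded mean and variance $O(\mu_n)$.

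This variable is a Gaussian polynomial of degree four, so its centered $L^a$ norm is $O(\mu_n^{1/2})$. These bounds are summable in $n$. ∎

### A.4 Proof of Theorem 2

Let $\varepsilon=\|w-w'\|_\infty$. Since $M$ is bounded, we may assume $\varepsilon\le1/2$. Choose $n\ge1$ with $\varepsilon\le2^{-n/2}<2\varepsilon$. Put
$$\rho=\max(\rho(w),\rho(w')),\qquad b=1+\sum_{i=1}^3\big(K_i(w)+K_i(w')\big).$$

Consider the segment from $P_nw$ to $P_nw'$. It lies in $\mathcal B_\rho$ and satisfies the hypotheses of Lemma 4(a), with $Cb$ in place of $b$. Its direction has uniform norm at most $\varepsilon$. Integrating Lemma 3 along it gives
$$d_\infty\big(\Psi_\ell(P_nw),\Psi_\ell(P_nw')\big)\le\mathcal Kb^3\varepsilon\sqrt n.$$

For $j\ge n$, apply the same argument to the segment from $P_jw$ to $P_{j+1}w$. Use $K_2$ for the term $|k_t|$ and (A.3) for $\|k\|_2$. This gives
$$d_\infty\big(\Psi_\ell(P_jw),\Psi_\ell(P_{j+1}w)\big)\le\mathcal Kb^3\sqrt j\,2^{-j/2},$$
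and likewise for $w'$.

We have $P_jw\to w$ in $C^{\alpha'}$ for $1/3<\alpha'<\alpha$. Theorem 1, applied with $\alpha'$, therefore allows us to sum over $j$. The result is
$$d_\infty\big(\Psi_\ell(w),\Psi_\ell(w')\big)\le\mathcal Kb^3\varphi(\varepsilon).$$
Since $\mathcal Kb^3\le\mathcal K^2+b^6$, this proves (5.1) with
$$K(w)=C_\ell\Big(e^{C\ell\rho(w)^2}+\sum_{i=1}^3K_i(w)^6\Big).$$
By (A.1) and Lemma 4(b), $K(B)\in L^a$ for small $\ell$.

Finally, $\varphi(x)\le\varphi(\varepsilon)(1+x/\varepsilon)$. Taking $a=4$ and applying Hölder's inequality gives the bound on $\omega_{\Psi_\ell}$. ∎

## B The Lower Bound

Section B.1 converts a bound on the modulus into derivative bounds. Section B.2 collects three geometric and analytic lemmas. Section B.3 proves Theorem 3, and Section B.4 proves the remaining statements. Constants never depend on the construction.

### B.1 From the Modulus to Derivative Bounds

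Fix a construction and write $F=\iota(X_1)$. Suppose that $\omega_\Psi(\varepsilon)\le L\varepsilon$.

For an integer $N\ge2$, put $t_i=i/N$, $I_i=[t_i,t_{i+1})$ and $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{t_i}]$. Let $r_i$ be the ramp that rises linearly from $0$ to $1$ on $I_i$, and set $r_N=0$. Define the directional derivatives
$$\nabla_i^j=D_{r_ie_j},\qquad \partial_i^j=\nabla^j_{i-1}-\nabla^j_i.$$
Thus $\partial_i^j$ differentiates along a tent of height one at $t_i$. Omitting $j$ denotes the tuple of all $d$ derivatives.

Let $B''$ be an independent Brownian motion. For $\sigma\in(0,\pi/2)$, put $Z=\cos\sigma\,B+\sin\sigma\,B''$. For a bounded functional $\Phi$, define $\widetilde\Phi=\mathbb E[\Phi(Z)\mid B]$. By the Cameron–Martin formula, $\widetilde\Phi$ is smooth in Cameron–Martin directions, and
$$D_k\widetilde\Phi=\cot\sigma\;\mathbb E\Big[\Phi(Z)\int\dot k\cdot dB''\,\Big|\,B\Big].\tag{B.1}$$

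**Lemma 5.** *We have*
$$\|F(Z)-F(B)\|_{L^2}\le L(C\sigma+\varepsilon),\tag{B.2}$$
$$\big\|F-\mathbb E[F\mid B_{t_1},\dots,B_{t_N}]\big\|_{L^2}\le L\big(C\sqrt{\log N/N}+\varepsilon\big).\tag{B.3}$$
*If $\varepsilon N\le\sin\sigma$, then $S=\sum_{i=1}^N|\partial_i\widetilde F|$ satisfies $\|S\|_{L^2}\le CL$.*

*Proof.* Divide the rotation from $B$ to $Z$ into $\lceil C\sigma/\varepsilon\rceil$ equal steps. Consecutive paths form an admissible coupling in Definition 2, which proves (B.2).

For (B.3), keep the grid values fixed and rotate the Brownian bridges into independent copies. The maximum of these bridges has $L^4$ norm $O(\sqrt{\log N/N})$. Apply the same subdivision, followed by Jensen's inequality.

For the last claim, we use an exchangeable pair in the manner of Stein (1986). Fix $j$ and a coordinate of $F$, still denoted $F$. Condition on $B$. Choose signs $\theta_i\in\{-1,1\}$ so that $k=e_j\sum_i\theta_i(r_{i-1}-r_i)$ satisfies
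$$D_k\widetilde F=\sum_i|\partial^j_i\widetilde F|.$$
Then $\|k\|_\infty=1$ and $\|\dot k\|_2\le2N$. Put
$$\zeta=\|\dot k\|_2^{-1}\int\dot k\cdot dB'',\qquad \gamma=\frac{\varepsilon\|\dot k\|_2}{2\sin\sigma}\le1.$$

Using fresh randomness, replace the Gaussian coordinate $\zeta$ of $B''$ by a jointly Gaussian standard variable $\zeta'$ with correlation $1-\gamma^2/2$. This changes $Z$ into another Brownian motion $Z'$, with
$$\|Z-Z'\|_\infty=\frac\varepsilon2\,\frac{|\zeta-\zeta'|}\gamma.$$
Since $(\zeta-\zeta')/\gamma$ is standard Gaussian, this coupling is admissible. Exchangeability gives
$$\gamma^2\,\mathbb E[F(Z)\zeta\mid B]=\mathbb E\big[(F(Z)-F(Z'))(\zeta-\zeta')\mid B\big].$$
By (B.1) and Cauchy–Schwarz,
$$D_k\widetilde F\le\frac2\varepsilon\,\mathbb E\big[|F(Z)-F(Z')|^2\mid B\big]^{1/2}.$$
The right side has $L^2$ norm at most $2L$. Sum over $j$ and the coordinates. ∎

### B.2 Three Auxiliary Lemmas

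Let $f_t=e^{(1-t)\mathcal L}\iota$. Choose $t_*\in[1/2,1)$ such that $f_t$ is an embedding for $t\in[t_*,1]$. For these times,
$$\Theta_t(u)=(f_t(\pi u),\,df_t\circ u)$$
embeds $\mathcal O$ as a compact submanifold $\Sigma_t\subset\mathbb R^{d'}\times\mathbb R^{d'\times d}$.

Let $\mathsf H_j(t,\cdot)=(\Theta_t)_*H_j$, and let $\mathsf N(t,z)$ be the orthogonal projection onto the normal space of $\Sigma_t$ at $z$. Extend both smoothly in $(t,z)$ to the ambient space, with compact support. Write ambient vectors as $\xi=(\xi^Y,\xi^G)$, and let $s_2$ denote the second largest singular value.

**Lemma 6.** *Let $d\ge2$. Uniformly in $t\in[t_*,1]$ and $z=(y,G)\in\Sigma_t$, all ambient vectors $\xi,\xi_1,\dots,\xi_d$ satisfy*
$$|\xi|\le C\big(|\xi^Y|+s_2(\xi^G)+|\mathsf N\xi|\big),\tag{B.4}$$
$$\sum_j|\xi_j-\mathsf H_j|\le C\sum_j\big(|\mathsf N\xi_j|+|\xi_j^Y-Ge_j|\big)+C\sum_{j,l}|\xi_j^Ge_l-\xi_l^Ge_j|.\tag{B.5}$$

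*Proof.* A tangent vector has the form $v^j\mathsf H_j+(0,G\Omega)$, with $\Omega$ skew. Its first component is $Gv$, and $G$ is uniformly injective. The two largest singular values of $\Omega$ coincide, so $|\Omega|\le Cs_2(G\Omega)$. Since $s_2$ is 1-Lipschitz, (B.4) follows.

The vectors $\mathsf H_j$ make the right side of (B.5) vanish, by (3.1). That side is therefore a seminorm of the differences $\xi_j-\mathsf H_j$.

If it vanishes, these differences equal $(0,G\Omega_j)$, with $\Omega_j$ skew and $\Omega_je_l=\Omega_le_j$. The array $\langle\Omega_je_l,e_i\rangle$ is symmetric in $(j,l)$ and skew in $(l,i)$, hence zero. The seminorm is thus a norm, and compactness gives a uniform constant. ∎

The next lemma is a version of the complex convexity of $L^1$ (Davis, Garling and Tomczak-Jaegermann, 1984).

**Lemma 7.** *Let $d\mathcal M_t=\Xi_t\,dB_t$ be a square-integrable vector martingale on $[s,1]$. For deterministic $\vartheta\ge0$,*
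$$\int_s^1\vartheta(t)\,\mathbb E\,s_2(\Xi_t)\,dt\le\sqrt2\,\|\vartheta\|_2\,\mathbb E|\mathcal M_1|.$$

*Proof.* For $\phi(x)=(|x|^2+\eta^2)^{1/2}$, we have
$$\operatorname{tr}(\Xi^\top\operatorname{Hess}\phi\;\Xi)\ge s_2(\Xi)^2/\phi.$$
Itô's formula gives
$$\mathbb E\int_s^1\frac{s_2(\Xi_t)^2}{\phi(\mathcal M_t)}\,dt\le2\,\mathbb E\phi(\mathcal M_1).$$
Also $\mathbb E\phi(\mathcal M_t)\le\mathbb E\phi(\mathcal M_1)$. Apply Cauchy–Schwarz and let $\eta\to0$. ∎

Set $\varrho(t,z)=\sum_{j,l}|[\mathsf H_j,\mathsf H_l](t,z)|$. This function is Lipschitz, and $\varrho(t,\Theta_tu)\ge c|R|(\pi u)$. The following lemma quantifies the Frobenius obstruction to integrating the horizontal distribution.

**Lemma 8.** *Fix $t\in[t_*,1]$ and $h\in(0,1]$. Let $\phi$ be a $C^1$ map on the unit ball of $\mathbb R^d$, with $|h^{-1/2}\partial_{a_j}\phi-\mathsf H_j(t,\phi)|\le\mathcal E(a)$ for every $j$. Then*
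$$\sqrt h\int\varrho(t,\phi)\,da\le C\int\mathcal E\,da+Ch.$$

*Proof.* Take a smooth $\chi$ of integral one, compactly supported in the ball. Substitute the hypothesis into the identity
$$\int(\partial_{a_l}\chi\,\partial_{a_j}\phi-\partial_{a_j}\chi\,\partial_{a_l}\phi)\,da=0.$$
Integrate by parts and substitute once more. This gives
$$\sqrt h\,\Big|\int\chi\,[\mathsf H_j,\mathsf H_l](t,\phi)\,da\Big|\le C\int\mathcal E\,da.$$
By the $L^1$ Poincaré inequality, the bracket differs from this weighted mean by at most $C\sqrt h(1+\int\mathcal E)$ in $L^1$. Sum over $j,l$. ∎

### B.3 Proof of Theorem 3

**Step 0: Parameters and processes.** Since $M$ is not flat, $d\ge2$. Take
$$L=1+\omega_\Psi(\varepsilon)/\varepsilon,\qquad N=\lfloor\varepsilon^{-1/12}\rfloor,\qquad \sigma=N^{-10}.$$
We may assume $L\le\sqrt{\log(1/\varepsilon)}$. Throughout, $\varepsilon$ is sufficiently small, so all of Lemma 5 applies.

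The martingale $Y_t=\mathbb E[F\mid\mathcal F_t]=f_t(X_t)$ has integrand $G_t=df_t\circ U_t$. Put
$$z_t=(Y_t,G_t),\qquad \hat z_t=(\widetilde Y_t,\cos\sigma\,\widetilde G_t).$$
The process $z$ is bounded, and $z_t\in\Sigma_t$ for $t\ge t_*$. The components of $\hat z$ are the martingale of $\widetilde F$ and its integrand.

If $k$ is constant after time $s$, shifting $B$ by $k$ does not change later increments. Consequently:

> $(*)$ On $[s,1]$, the components of $D_k\hat z_t$ are $\mathbb E[D_k\widetilde F\mid\mathcal F_t]$ and its Itô integrand.

Let $\Pi$ be the orthogonal projection on $L^2(dt\otimes\mathbb P)$ that replaces a process $x$, on each $I_m$, by $N\int_{I_m}\mathbb E_mx_t\,dt$. By Gaussian integration by parts, the value of $\Pi\hat z$ on $I_m$ is
$$\bar z_m=(\mathbb E_m\widetilde F,\ \mathbb E_m\nabla_m\widetilde F).$$
For $t\in I_m$, put $\delta_t=|z_t-\bar z_m|+1/N$. For quantities indexed by $m$ and $t\in I_m$, write
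$$\operatorname{Av}(\cdot)=\sum_{m:\,t_*\le t_m<1}\int_{I_m}\mathbb E(\cdot)\,dt.$$
Unsubscripted process norms below are those of $L^2(dt\otimes\mathbb P)$.

**Step 1: Smoothing nearly preserves the frame constraint.** Apply the Itô isometry to $F(Z)-F(B)$ in the joint filtration. With (B.2), this gives
$$\|z(Z)-z(B)\|+\|z-\hat z\|\le CL\sigma.\tag{B.6}$$
For $z,z'\in\Sigma_t$, compactness gives $|\mathsf N(t,z)(z'-z)|\le C|z'-z|^2\le C|z'-z|^{3/2}$.

We may subtract $z_t(B)$ inside the expectation in (B.1). For deterministic $k$ with $\|\dot k\|_2\le2\sqrt N$, Hölder's inequality then gives
$$\int_{t_*}^1\mathbb E|\mathsf N(t,z_t)D_k\hat z_t|\,dt\le\frac{C\sqrt N}\sigma\big((L\sigma)^{3/2}+\sigma^2\big)\le N^{-4}.\tag{B.7}$$

**Step 2: The frame is nearly constant on grid intervals.** We claim that
$$\operatorname{Av}(\delta^2)\le N^{-2/5}.\tag{B.8}$$
Let $G'$ be the integrand of $\mathbb E[F\mid B_{t_1},\dots,B_{t_N}]$. By (B.3), $\|G-G'\|\le CL\sqrt{\log N/N}$.

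Expand in Hermite polynomials of the increment over $I_m$. For $t\in I_m$, we obtain
$$\mathbb E|G'_t|^2=\sum_{\nu\ge0}c_{m,\nu}\big(N(t-t_m)\big)^\nu,\qquad c_{m,\nu}\ge0.$$
The terms with $\nu\ge1$ sum to $\mathbb E|G'_t-\Pi G'_t|^2$.

Let $\chi$ equal $-1$ on the first half of each $I_m$ and $1$ on the second half. For $\nu\ge1$, multiplication by $\chi$ multiplies the integral of the $\nu$-th term by $1-2^{-\nu}\ge1/2$. It annihilates the constant term. Hence
$$\|G'-\Pi G'\|^2\le2\int\chi\,\mathbb E|G'_t|^2\,dt\le2\int\chi\,\mathbb E|G_t|^2\,dt+C\|G-G'\|.$$
Here the matrix norms are Hilbert–Schmidt norms. Thus $\mathbb E|G_t|^2=\mathbb E|df_t|^2(X_t)$ is independent of the frames and Lipschitz in $t$. The last integral is therefore $O(1/N)$.

Finally, $\|Y-\Pi Y\|^2\le C/N$. Combining these estimates with (B.6) gives $\operatorname{Av}(\delta^2)\le CL\sqrt{\log N/N}$, which proves (B.8).

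**Step 3: The latest increment moves the frame almost horizontally.** Define
$$\xi_{m,j}=\nabla^j_{m-1}\bar z_m,\qquad T_m=\sum_j|\xi_{m,j}-\mathsf H_j(t_m,\bar z_m)|.$$
We claim that
$$\operatorname{Av}(T_m)\le CLN^{-1/5}.\tag{B.9}$$

First let $\zeta_t=\nabla_{m-1}\hat z_t$ for $t\in I_m$, so that $\xi=\Pi\zeta$. Put $\mathsf a_m=\nabla_m\widetilde F$. Then $|\mathsf a_m|\le S$ and $\mathsf a_{m-1}-\mathsf a_m=\partial_m\widetilde F$. By $(*)$, the Itô isometry and reindexing,
$$\begin{aligned}\operatorname{Av}(|\zeta^G|^2)&\le\sum_{m=1}^{N-1}\big(\mathbb E|\mathbb E_{m+1}\mathsf a_{m-1}|^2-\mathbb E|\mathbb E_m\mathsf a_{m-1}|^2\big)\\&\le\mathbb ES^2+\sum_{m=1}^{N-1}\mathbb E\big\langle\partial_m\widetilde F,\ \mathbb E_{m+1}(\mathsf a_{m-1}+\mathsf a_m)\big\rangle\\&\le\mathbb ES^2+2\,\mathbb E\big[S\max_m\mathbb E_mS\big]\le5\,\mathbb ES^2.\end{aligned}$$
The last inequality uses Doob's maximal inequality. Also $\mathbb E|\zeta^Y_t|^2\le\mathbb ES^2$. Therefore
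$$\operatorname{Av}(|\xi|^2)\le\operatorname{Av}(|\zeta|^2)\le CL^2.$$

We now bound the three terms in (B.5), at the base point $z_t$.

*Normal components.* Replace $\mathsf N(t,z_t)$ by $\mathsf N(t_m,\bar z_m)$, commute the latter with $\Pi$, and then replace it back. By (B.7), (B.8) and Cauchy–Schwarz,
$$\operatorname{Av}(|\mathsf N(t,z_t)\xi_{m,j}|)\le N^{-3}+CLN^{-1/5}.$$

*First components.* We have $\xi^Y_{m,j}=\bar z_m^Ge_j+\mathbb E_m\partial^j_m\widetilde F$. Therefore
$$\operatorname{Av}(|\xi^Y_{m,j}-G_te_j|)\le N^{-1/5}+CL/N.$$

*Symmetry.* Gaussian integration by parts gives
$$\xi^G_{m,j}e_l=\mathbb E_m[\nabla^j_m\nabla^l_m\widetilde F]+\mathbb E_m\big[NB^l_{t_m,t_{m+1}}\,\partial^j_m\widetilde F\big].$$
The first term is symmetric in $j,l$. The average norm of the second is at most
$$\mathbb E\big[S\max_m|B_{t_m,t_{m+1}}|\big]\le CL\sqrt{\log N/N}.$$

Since $|\mathsf H_j(t,z_t)-\mathsf H_j(t_m,\bar z_m)|\le C\delta_t$, (B.5) proves (B.9).

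**Step 4: Curvature forces sensitivity at every scale.** Let $h=b/N$, with $b$ an integer and $N^{-1/5}\le h\le h_0$. Here $h_0\le1/4$ is a small constant.

For $t_m\ge t_*$, let $k$ be the ramp rising from $0$ to $1$ on $[t_m-h,t_m]$. The difference $k-r_{m-1}$ is a combination of the tents at $t_i$, for $m-b<i<m$, with coefficients in $[0,1]$. Hence
$$|D_{ke_j}\bar z_m-\mathsf H_j(t_m,\bar z_m)|\le\mathcal E_m:=T_m+\sum_{m-b<i<m}|\partial_i\bar z_m|.$$

Write $B=B^\circ+\sqrt h\,k\,a$, where $a=h^{-1/2}B_{t_m-h,t_m}$ is standard Gaussian and independent of $B^\circ$. Conditional on $B^\circ$, apply Lemma 8 to $a\mapsto\bar z_m$. Gaussian and Lebesgue measure are comparable on the unit ball, so
$$\sqrt h\;\mathbb E\big[\mathbf 1_{\{|a|\le1\}}\varrho(t_m,\bar z_m)\big]\le C\,\mathbb E\mathcal E_m+Ch.$$

For $t\in I_m$,
$$\varrho(t_m,\bar z_m)\ge c|R|(X_{t_m-h})-C\delta_t-C\operatorname{dist}(X_t,X_{t_m-h}).$$
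The distance has expectation $O(\sqrt h)$, and $a$ is independent of $X_{t_m-h}$. Because $M$ is not flat and the transition density is positive,
$$\inf_{1/4\le s\le1}\mathbb E|R|(X_s)>0.$$
Thus $\operatorname{Av}(\mathcal E_m)\ge\sqrt h\,(c-CN^{-1/5}-C\sqrt h)$.

Choose $h_0$ small and subtract (B.9), noting that $\sqrt h\ge N^{-1/10}$. For $i<m$, Jensen's inequality gives $\mathbb E|\partial_i\bar z_m|\le N\int_{I_m}\mathbb E|\partial_i\hat z_t|\,dt$. We conclude that
$$\sum_{i=1}^{N-1}\int_{\max(t_*,t_{i+1})}^1\mathbf 1_{\{t-t_i\le h\}}\,\mathbb E|\partial_i\hat z_t|\,dt\ge c\sqrt h.\tag{B.10}$$

**Step 5: Adding the scales.** Use the $n\asymp\log N$ admissible values of $h$ for which $b$ is a power of two. Put
$$\vartheta=\sum_hh^{-1/2}\mathbf 1_{[0,h]}.$$
Geometric summation gives $\|\vartheta\|_2^2\le Cn$ and $\|\vartheta\|_\infty\le CN^{1/10}$. Multiplying (B.10) by $h^{-1/2}$ and summing gives
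$$cn\le\sum_{i=1}^{N-1}\int_{\max(t_*,t_{i+1})}^1\vartheta(t-t_i)\,\mathbb E|\partial_i\hat z_t|\,dt.$$

Apply (B.4) to each $\partial_i^j\hat z_t$. By $(*)$, its first component has expected norm at most $\mathbb E|\partial_i^j\widetilde F|$. Lemma 7 bounds the second singular value of its integrand, and (B.7) bounds its normal component. Hence
$$cn\le C\|\vartheta\|_2\,\mathbb ES+C\|\vartheta\|_\infty N^{-3}\le CL\sqrt n+1.$$
Thus $L\ge c\sqrt n\ge c'\sqrt{\log(1/\varepsilon)}$, which proves the theorem. ∎

### B.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The curved case follows from Theorems 2 and 3.

If $M$ is flat, lift to its universal cover $\mathbb R^d$ and solve $x_t=x_0+w_t+\int_0^t\beta(x_s)\,ds$. Grönwall's inequality shows that the projection is a Lipschitz construction.

Conversely, the proof of (B.2) also applies with $\sigma=\pi/2$. It gives $\omega_\Psi(\varepsilon)\ge c\varepsilon$ for $\varepsilon\le1$, because $X_1$ is not deterministic. ∎

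*Proof of Proposition 1.* Here $F=X_1$ and
$$D_kF=\int_0^1u_t\mathsf E_ju_t^{-1}X_1\,dk^j_t.$$
Since $\|u_t-u_s\|_{L^2}\le C|t-s|^{1/2}$, we have $\|\partial_i^1F\|_{L^2}\le CN^{-1/2}$.

Put $\mathsf D=\frac12(\mathsf E_1^2+\mathsf E_2^2)=-\frac12\operatorname{diag}(1,1,2)$. On $t<s<\tau$, the third chaos kernel of $F$ is
$$e^{t\mathsf D}\mathsf E_je^{(s-t)\mathsf D}\mathsf E_le^{(\tau-s)\mathsf D}\mathsf E_me^{(1-\tau)\mathsf D}e_3.$$
Its symmetric extension is piecewise Lipschitz. Across $t=s<\tau$, the $(1,2,1)$ component jumps, up to sign, by
$$e^{s\mathsf D}[\mathsf E_1,\mathsf E_2]e^{(\tau-s)\mathsf D}\mathsf E_1e^{(1-\tau)\mathsf D}e_3.$$
The norm of this vector is bounded below.

Applying $\partial_i^1$ integrates the variable $t$ against the derivative of the tent at $t_i$. For $s$ in that tent's support and $\tau>t_{i+1}$, the result is the jump times the tent's value at $s$, up to sign and an error $O(1/N)$. For $t_i\le1/2$, the second chaos of $\partial_i^1F$ therefore has norm at least $cN^{-1/2}$.

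Choose $\cos^2\sigma=1/3$ and $N=\lfloor\sin\sigma/\varepsilon\rfloor$. Smoothing multiplies this chaos component by a fixed constant. It also contracts $L^2$ into $L^4$, by hypercontractivity. Thus, for $t_i\le1/2$, both the $L^2$ and $L^4$ norms of $\partial_i^1\widetilde F$ have order $N^{-1/2}$. By Hölder's inequality, so does its $L^1$ norm.

Summing gives $\mathbb ES\ge c\sqrt N$. Lemma 5 now yields $\omega_\Psi(\varepsilon)\ge c\varepsilon\sqrt N\ge c'\sqrt\varepsilon$. ∎
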